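\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}

\newcommand{\MDL}{\mathrm{MDL}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\En}{\mathbb{E}_n}
\newcommand{\eps}{\varepsilon}
\newcommand{\beps}{\bm{\varepsilon}}

\theoremstyle{plain}
\newtheorem{con}{Condition}
\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{lemma}{Lemma}

\title{Which Residual Codes Make MDL Consistent in High Dimensions?\\
Variable Selection, Robust Fitting, and Gaussian Convolution}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In high-dimensional regression, the minimum description length (MDL) criteria of Wei, Wong and Lee charge $\log p+\frac12\log n$ for each predictor, regardless of which family of densities encodes the residuals. This paper asks for which families this charge gives consistent selection under every error distribution. For smooth log-concave families, the answer is exactly those that are closed under convolution with Gaussians. The Laplace code proposed for robust fitting fails even under Gaussian errors: with $p=n^\gamma$, its sharp threshold is $\gamma=1/(\pi-2)<1$. The convolution of the Gaussian and Laplace codes succeeds. With the penalty unchanged, it is consistent for every $\gamma$ and every nondegenerate error distribution with a finite mean, on designs with sub-Gaussian columns and well-conditioned small submodels. Under mild further conditions, its coefficient estimates are asymptotically at least as efficient as least squares.
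\end{abstract}

\noindent\textbf{Keywords:} de Bruijn's identity, heavy-tailed errors, misspecification, normal--Laplace distribution, selection consistency

\section{Introduction}
\label{sec:intro}
An attraction of the minimum description length (MDL) principle \cite{rissanen} is that its penalties come from counting bits and need no tuning. Consider the linear model
\[
\bm y=\bm X\bm\beta+\beps ,
\]
where $\bm X=(x_{ij})$ is $n\times p$, the vector $\bm\beta$ is sparse, and the errors are i.i.d. For $p\gg n$, Wei, Wong and Lee \cite{wwl} score a set $S$ of predictors by
\[
\MDL(S)=\frac n2\log\frac{\mathrm{RSS}_S}{n}+|S|\lambda_n
\qquad\text{or}\qquad
\MDL_{\rm robust}(S)=n\log\frac{\mathrm{SAE}_S}{n}+|S|\lambda_n ,
\]
where $\mathrm{RSS}_S$ and $\mathrm{SAE}_S$ are the least sums of squared and of absolute residuals, and
\[
\lambda_n=\log p+\tfrac12\log n .
\]
The first criterion encodes the residuals with a Gaussian density, and is proved in \cite{wwl} to be consistent for Gaussian errors. The second uses a Laplace density, and is recommended there on the basis of simulations.

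The two criteria share a penalty because $\lambda_n$ is the cost of one index and one coefficient, and this cost does not depend on how the residuals are encoded. However, a robust code is chosen when the error distribution is unknown, so it will rarely match that distribution. \emph{For which residual codes is $\lambda_n$ sufficient, whatever the errors may be?}

This paper answers the question for smooth log-concave codes: $\lambda_n$ is always sufficient if and only if the code is closed under Gaussian convolution (Theorem~\ref{thm:char}). It also finds the growth rate of $p$ at which other codes break down (Theorems~\ref{thm:laplace} and~\ref{thm:general}). In particular, $\MDL_{\rm robust}$ is inconsistent for Gaussian errors and Gaussian predictors at every polynomial rate with $p\ge n$. Lastly, the characterization leads to a three-parameter robust code that is consistent for all errors with a finite mean (Corollary~\ref{cor:nl}).

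Earlier consistency results for non-Gaussian errors typically enlarge the penalty or restrict $p$. The Gaussian criterion is a form of the modified BIC \cite{bgd} and is close to the extended BIC \cite{chenchen}. Szulc \cite{szulc} proved it consistent for errors with variance $\sigma^2$ and sub-Gaussian parameter $b$, provided that $p=O(n^\gamma)$ with $(b^2/\sigma^2-1)\gamma<1/2$. Zhang, Liu and Yang \cite{zly} recently treated sub-Weibull errors, using a penalty whose exponent and multiplier depend on the tails. For quantile loss, Lee, Noh and Park \cite{lnp} multiply the BIC penalty by a diverging factor. Rossell and Rubio \cite{rr} study Bayesian selection with misspecified two-piece normal and Laplace likelihoods. The results of \cite{szulc,zly} allow more general designs and model sizes than ours. What is new here is a necessary and sufficient condition on the code, together with consistency at the unmodified penalty under a first moment alone.

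The next section sets up the problem. We then treat the Laplace code, general codes and the proposed robust code in turn. The theorems are proved in the appendix.

\section{A Brief Description of Residual Codes}
\label{sec:codes}
A \emph{code} is a family $\G$ of positive densities that is closed under changes of location and scale. For $g\in\G$, write $\rho_g=-\log g$ and $\psi_g=\rho_g'$. With $\bm x_{S,i}$ denoting the $i$th row of $\bm X_S$, the corresponding criterion is
\begin{equation}
\MDL_\G(S)=L(S)+|S|\lambda_n,\qquad
L(S)=\inf_{g\in\G,\ \bm b}\ \sum_{i=1}^n\rho_g(y_i-\bm x_{S,i}\bm b).
\label{eq:mdlG}
\end{equation}
The location of $g$ acts as an intercept. The cost of describing $g$ is common to all $S$ and is omitted, as the cost of the scale is in \cite{wwl}.

We give densities the topology of locally uniform convergence of $\rho_g$, $\rho_g'$ and $\rho_g''$. A code is \emph{regular} if
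\[
\G=\big\{\sigma^{-1}g_0((\cdot-m)/\sigma):\ m\in\mathbb R,\ \sigma>0,\ g_0\in\G_0\big\},
\]
where $\G_0$ is a nonempty compact set of \emph{shapes} with $\rho_{g_0}\in C^2$ and $0<\rho_{g_0}''\le B_0$ for a constant $B_0$. The shapes need not be symmetric or form a parametric family. The Gaussian and logistic codes are regular, and so is any finite union of regular codes. The Laplace code is not smooth and is treated separately.

Throughout, the errors have a fixed distribution $F$, and $\eps$ denotes a generic error. The support of $\bm\beta$ is $S_0$, the integer $K>|S_0|$ is fixed, and
\[
\log p/\log n\to\gamma\in(0,\infty).
\]
A criterion is \emph{consistent} if, with probability tending to one, $S_0$ is its unique minimizer among sets of size at most $K$. It \emph{overfits} if, with probability tending to one, some $S_0\cup\{j\}$ has a strictly smaller value than $S_0$.

We need two conditions on the design. Let $\delta(S)=\min_{m,\bm b}\|\bm X\bm\beta-m\bm 1-\bm X_S\bm b\|^2$.

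\begin{con}[Identifiability]
\label{con:id}
$\min\{\delta(S)/\log n:\ S\not\supset S_0,\ |S|\le K\}\to\infty$.
\end{con}

\begin{con}[Design]
\label{con:design}
There is a constant $M$ such that, for all large $n$, every column satisfies $n^{-1}\sum_i\exp(x_{ij}^2/M^2)\le2$, and the sample covariance matrix of any $2K$ or fewer columns has all eigenvalues at least $1/M$.
\end{con}

Condition~\ref{con:id} is the condition of \cite{chenchen,wwl}, stated with an intercept and for the sets that omit a true predictor. For negative results we use the \emph{Gaussian design}. Here the $x_{ij}$ are i.i.d.\ $N(0,1)$ and independent of the errors, while $S_0$ and $\bm\beta_{S_0}$ are fixed. It satisfies both conditions on events of probability tending to one, as is verified in the appendix.

\section{The Laplace Code}
\label{sec:laplace}
We begin with $\MDL_{\rm robust}$ exactly as it is defined in \cite{wwl}, that is, without an intercept.

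\begin{thm}
\label{thm:laplace}
Suppose that $E|\eps|<\infty$, $F(0)=1/2$ and $F'(0)=f_0\in(0,\infty)$. Put
\[
\kappa=\frac1{2f_0E|\eps|}.
\]
If $(\kappa-1)\gamma<1/2$, then $\MDL_{\rm robust}$ is consistent under Conditions~\ref{con:id} and~\ref{con:design}. If $(\kappa-1)\gamma>1/2$, then it overfits on the Gaussian design.
\end{thm}

The reason is that the best irrelevant predictor shortens the residual code by about $\kappa\log p$, while describing that predictor costs only $\log p+\frac12\log n$. The factor $\kappa$ is familiar from misspecified likelihood ratio tests \cite{kent,kb}. For fixed $p$ it has no effect on consistency.

\begin{table}[ht]
\centering
\caption{Critical exponents of $\MDL_{\rm robust}$ for the errors in the linear simulations of \cite{wwl}.}
\label{tab:gamma}
\smallskip
\begin{tabular}{lcc}
\hline
error distribution & $\kappa$ & critical $\gamma$\\
\hline
$N(0,1)$ & $\pi/2$ & $1/(\pi-2)\approx0.88$\\
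$0.95N(0,1)+0.05N(0,7^2)$ & $\approx1.26$ & $\approx1.91$\\
$t_3$ & $\pi^2/8$ & $4/(\pi^2-8)\approx2.14$\\
Laplace & $1$ & $\infty$\\
\hline
\end{tabular}
\end{table}

Table~\ref{tab:gamma} evaluates the threshold. In all fifteen linear settings with Gaussian errors reported in \cite{wwl}, the robust criterion has more false positives than the Gaussian one, which is the direction that Theorem~\ref{thm:laplace} predicts. The reported counts are small, but those experiments have $n\le300$ and search only along a screened path.

\section{Theoretical Properties of Regular Codes}
\label{sec:theory}
Let $\G$ be regular, and let $R(g)=E\rho_g(\eps)$ be the expected code length. Call $F$ \emph{admissible} if it is not a point mass and $R(g)<\infty$ for some $g\in\G$. Every $F$ with finite positive variance is admissible, and no density is required. For admissible $F$, the set $\G^*$ of minimizers of $R$ is nonempty and compact (Lemma~\ref{lem:box}), though it may have more than one element. Define
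\[
J(g)=E\psi_g'(\eps),\qquad \kappa(g)=\frac{\Var\psi_g(\eps)}{J(g)},\qquad
\underline\kappa(F)=\min_{g\in\G^*}\kappa(g),\qquad
\overline\kappa(F)=\sup_{g\in\G^*}\kappa(g).
\]

\begin{thm}
\label{thm:general}
Let $\G$ be regular and $F$ be admissible. If $(\overline\kappa(F)-1)\gamma<1/2$, then $\MDL_\G$ is consistent under Conditions~\ref{con:id} and~\ref{con:design}. If $(\underline\kappa(F)-1)\gamma>1/2$, then it overfits on the Gaussian design.
\end{thm}

Call $\G$ \emph{universally consistent} if $\MDL_\G$ is consistent for every admissible $F$, every $\gamma$ and $K$, and every sequence of problems satisfying Conditions~\ref{con:id} and~\ref{con:design}. Let $\phi_s$ be the $N(0,s)$ density. Our main result is the following.

\begin{thm}
\label{thm:char}
For a regular code $\G$, the following are equivalent:
\begin{enumerate}
\item[(i)] $g*\phi_s\in\G$ for all $g\in\G$ and $s>0$;
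\item[(ii)] $\overline\kappa(F)\le1$ for every admissible $F$;
\item[(iii)] $\G$ is universally consistent.
\end{enumerate}
If they fail, there are $g\in\G$ and $s>0$ such that, for errors with density $g*\phi_s$, the criterion overfits on the Gaussian design for all sufficiently large $\gamma$.
\end{thm}

Thus a code that fails anywhere already fails on one of its own members with Gaussian noise added. Such errors are smooth, unimodal and light-tailed.

Convex families of densities are known to behave well under misspecification \cite{li}, while nonconvex ones can be inconsistent \cite{gvo}. A regular code is never convex, since a mixture of distant translates is not log-concave. Theorem~\ref{thm:char} shows that Gaussian mixing is the only mixing needed here. The implication from (i) to (ii) uses Chesher's observation \cite{chesher} that the defect in the information identity is the score for a random perturbation of the parameter. The converse is modeled on the flow-invariance criterion of Brezis \cite{brezis}, with Kullback--Leibler divergence in place of distance. It relies on de Bruijn's identity, which was also used in \cite{lyu} to relate likelihood to score matching.

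\begin{cor}
\label{cor:fail}
The Gaussian code is the only universally consistent regular code with countably many shapes. Moreover, for any $\bar a>0$, the pseudo-Huber code with shapes
\[
\rho_a(u)=\big(\sqrt{1+au^2}-1\big)/a+\mathrm{const},\qquad 0\le a\le\bar a,
\]
where $a=0$ gives the Gaussian, is regular but not universally consistent.
\end{cor}

\begin{proof}
The Gaussian code satisfies (i). A non-Gaussian log-concave $g$ has a moment generating function near zero, and hence a nonzero cumulant $c_k$ with $k\ge3$. The standardized cumulant $c_k(c_2+s)^{-k/2}$ of $g*\phi_s$ takes uncountably many values, so (i) requires uncountably many shapes.

The pseudo-Huber code is regular because $\rho_a''=(1+au^2)^{-3/2}$. Let $g$ be a non-Gaussian member. Then $g*\phi_s$ is non-Gaussian and extends to an entire function, so its logarithmic derivative is meromorphic. But for $a>0$ the function $(\rho_a')^2=u^2/(1+au^2)$ has simple poles, and is not the square of a meromorphic function. Hence $g*\phi_s$ is not in the code.
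\end{proof}

It is therefore not enough to let the data choose between a Gaussian and a logistic code, or to fit the transition point of a pseudo-Huber loss by maximum likelihood. On the positive side, the Gaussian criterion with an intercept is consistent under Conditions~\ref{con:id} and~\ref{con:design} for every $\gamma$ and all errors of finite positive variance.

Some restriction like Condition~\ref{con:design} is unavoidable. Suppose that $S_0=\emptyset$, that the errors are $t_3$, and that the coordinate vectors are among the columns. Fitting the largest error then saves at least $c\max_i|\eps_i|-C\gg\log n$, so every regular code overfits.

\section{Robust Fitting with the Normal--Laplace Code}
\label{sec:nl}
\subsection{Selection Consistency}
Theorem~\ref{thm:char} suggests convolving the two codes of \cite{wwl}. Let $Z\sim N(0,1)$ and $W\sim\mathrm{Laplace}(0,1)$ be independent, and fix any $\bar a\in(0,\infty)$. The \emph{normal--Laplace code} consists of the densities of
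\[
m+\sigma(Z+aW),\qquad m\in\mathbb R,\quad\sigma>0,\quad 0\le a\le\bar a .
\]
These distributions appear in \cite{rj}. For $a>0$, the density of $Z+aW$ is
\[
g_a(u)=\frac{e^{1/(2a^2)}}{2a}\Big\{e^{-u/a}\Phi(u-1/a)+e^{u/a}\Phi(-u-1/a)\Big\},
\]
where $\Phi$ is the standard normal distribution function. The loss $-\log g_a$ is convex and grows linearly in the tails. All three parameters are fitted in~(\ref{eq:mdlG}).

\begin{cor}
\label{cor:nl}
Under Conditions~\ref{con:id} and~\ref{con:design}, the normal--Laplace criterion is consistent for every $\gamma$ and every nondegenerate $F$ with $E|\eps|<\infty$.
\end{cor}

\begin{proof}
The derivatives $g_a^{(k)}(u)=E\phi_1^{(k)}(u-aW)$ are jointly continuous in $(a,u)$, and $g_a>0$. Hence the shapes form a compact set. Let $a>0$, and let the subscript $u$ denote conditioning on $Z+aW=u$. Differentiation gives $\rho_{g_a}''(u)=1-\Var_u Z\le1$. The conditional density of $Z$ is proportional to $\exp(-z^2/2-|z-u|/a)$, so integration by parts gives
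\[
1-\Var_uZ=a^{-1}\Cov_u\{Z,\operatorname{sign}(Z-u)\}>0 .
\]
The code is thus regular. Adding $N(0,s)$ noise replaces $\sigma^2$ by $\sigma^2+s$ and $a$ by $a\sigma/\sqrt{\sigma^2+s}\le a$, so Theorem~\ref{thm:char}(i) holds. Finally, $g_a$ is a location mixture of Laplace densities of scale $a$. Therefore $|\psi_{g_a}|\le1/a$, and $R(g_a)<\infty$ whenever $E|\eps|<\infty$.
\end{proof}

The errors in Corollary~\ref{cor:nl} may be skewed, discrete or of infinite variance, and the criterion uses no knowledge of them.

\subsection{Efficiency and Testing}
Closure under Gaussian convolution also controls the accuracy of the fit. Let $\tilde{\bm X}$ be $\bm X$ with its columns centered, and let $\hat{\bm\beta}_S$ be a minimizing $\bm b$ in~(\ref{eq:mdlG}).

\begin{thm}
\label{thm:eff}
Let $\G$ be regular and universally consistent, and assume Condition~\ref{con:design}. Suppose that $F$ is nondegenerate, that $E|\eps|^q<\infty$ for some $q>2$, and that $\G^*=\{g^*\}$. Let $S\supset S_0$ be nonrandom, with $|S_0|$ and $|S|\le K$ fixed. Then
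\[
(\tilde{\bm X}_S^T\tilde{\bm X}_S)^{1/2}(\hat{\bm\beta}_S-\bm\beta_S)\Rightarrow N(\bm 0,\nu\bm I),
\qquad \nu=\frac{\Var\psi_{g^*}(\eps)}{J(g^*)^2}\le\Var\eps ,
\]
and the inequality is strict unless $\psi_{g^*}$ is affine on the support of $F$. Also
\[
2\{L(S_0)-L(S)\}\Rightarrow\kappa(g^*)\,\chi^2_{|S|-|S_0|},
\]
where $\kappa(g^*)\le1$, with equality if $g^*=g*\phi_s$ for some $g\in\G$ and $s>0$.
\end{thm}

In this setting the fit is at least as efficient as least squares, and the ordinary likelihood ratio test is asymptotically valid without a sandwich correction. For the normal--Laplace code the test is asymptotically exact whenever the limiting value of $a$ is below $\bar a$.

The variance bound resembles the Chernoff--Savage theorem for rank tests \cite{cs}. Efficiency gains from misspecified normal mixture likelihoods are studied in \cite{afs}. In fixed dimension and for errors with a density, Feng, Kao, Xu and Samworth \cite{fkxs} attain the smallest variance among all convex losses by nonparametric score matching, whose objective enforces $\kappa=1$ directly. Theorem~\ref{thm:eff} makes no such optimality claim. It shows that calibration, and dominance over least squares, can be obtained by minimizing a code length.

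\section{Concluding Remarks}
\label{sec:conclude}
The penalty $\lambda_n$ is derived without reference to the residual code, but its adequacy depends on that code. Among regular codes, it is adequate for all errors exactly when the code can absorb additional Gaussian noise. Adding one parameter to the Laplace code achieves this.

The consistency proofs use only that candidate models span spaces of bounded dimension, and that at most $p^d$ models have $d$ superfluous terms. They therefore also cover the additive criteria of \cite{wwl} when each function is exactly a spline with a fixed number of coefficients, provided Conditions~\ref{con:id} and~\ref{con:design} hold for the blocks of spline columns.

Our results concern exact minimization over models of bounded size, as does Theorem~1 of \cite{wwl}. We have not analyzed screening, growing model sizes, the boundary case $(\kappa-1)\gamma=1/2$, or codes that are not log-concave, and we report no new simulations.

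\appendix
\section{Technical Details}
Below, $c$ and $C$ are positive constants that do not depend on $n$, and ``whp'' means with probability tending to one. For a function $h$, write $h(\beps)=(h(\eps_i))_{i\le n}$, $\En h=n^{-1}\sum_ih(\eps_i)$ and $\|h\|_n^2=\En h^2$.

Let $V_T$ be the span of the centered columns $\tilde{\bm x}_j$, $j\in T$. Let $\bm P_T$ be the orthogonal projection onto $V_T$, and let $\V=\bigcup_{|T|\le2K}V_T$. The number of spaces in this union is polynomial in $n$. Under Condition~\ref{con:design}, a unit vector $\bm v\in\V$ is a combination of at most $2K$ centered columns with coefficients $O(n^{-1/2})$. The triangle inequality for the empirical sub-Gaussian norm gives
\begin{equation}
\frac1n\sum_i\exp(nv_i^2/C)\le2,\qquad\text{and hence}\qquad
\|\bm v\|_\infty\le C\sqrt{\frac{\log n}{n}},\qquad\|\bm v\|_1\ge c\sqrt n .
\label{eq:design}
\end{equation}
The last bound follows from $\sum_iv_i^4\le C/n$ and H\"older's inequality. The same bounds hold for spans of uncentered columns.

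For the Gaussian design, take $M$ so large that $\exp(x_{11}^2/M^2)$ has mean below $3/2$ and a finite moment of some order $k>2\gamma+2$. By the Marcinkiewicz--Zygmund and Markov inequalities, a given column violates Condition~\ref{con:design} with probability $O(n^{-k/2})=o(1/p)$. Also, the sample covariance matrix is entrywise within $O_p(\sqrt{\log n/n})$ of the identity. This gives the eigenvalue bound, and $\delta(S)\ge cn$ in Condition~\ref{con:id}, whp. Results for fixed designs therefore apply by conditioning on $\bm X$.

\subsection{Lemmas}
In this subsection $\G$ is regular, $F$ is admissible whenever $\G$ is involved, and Condition~\ref{con:design} holds. A \emph{box} is a subset of $\G$ given by $|m|\le C$ and $1/C\le\sigma\le C$. Boxes are compact. Let $\psi_g^r(u)=\psi_g(\max\{-r,\min\{u,r\}\})$ be the clipped score. It is a $1$-Lipschitz function of $\psi_g(u)$, so clipping cannot increase a variance.

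\begin{lemma}
\label{lem:box}
If $g\in\G$ has location $m$ and scale $\sigma$, then
\begin{equation}
\rho_g(u)\ge\log\sigma+c|u-m|/\sigma-C .
\label{eq:coercive}
\end{equation}
On each box, $J$ is continuous and bounded away from zero, and there is a constant $B$ such that
\begin{equation}
\rho_g\ge-B,\qquad\psi_g'\le B,\qquad\psi_g(-B)<0<\psi_g(B),\qquad\psi_g^2\le2B(\rho_g+B).
\label{eq:box}
\end{equation}
Every sublevel set of $R$ lies in a box. The set $\G^*$ is nonempty and compact, and $\kappa$ is bounded and attains its minimum on $\G^*$.
\end{lemma}

\begin{proof}
Each $\rho_g$ is convex with $\int e^{-\rho_g}=1$, so $\psi_g(-r)<0<\psi_g(r)$ for some $r$. This persists in a neighborhood of $g$. The tangent lines at $\pm r$ and compactness give~(\ref{eq:coercive}) and the first three bounds in~(\ref{eq:box}). The last bound follows from
\[
-B\le\rho_g\big(u-\psi_g(u)/B\big)\le\rho_g(u)-\psi_g(u)^2/(2B).
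\]
The function $J$ is positive, and it is continuous on a box by bounded convergence.

By~(\ref{eq:coercive}), an admissible $F$ has a finite mean. As $F$ is nondegenerate, $E|\eps-m|\ge c(1+|m|)$, so~(\ref{eq:coercive}) confines each sublevel set of $R$ to a box. On a box, Fatou's lemma shows that $R(g)$ and $\Var\psi_g(\eps)=\frac12E\{\psi_g(\eps_1)-\psi_g(\eps_2)\}^2$ are lower semicontinuous. The latter is bounded on $\G^*$ by~(\ref{eq:box}). The remaining claims follow.
\end{proof}

\begin{lemma}
\label{lem:fixed}
Let $h$ be a fixed bounded measurable function and let $\eta>0$. Then whp:
\begin{enumerate}
\item[(a)] $\|\bm P_Th(\beps)\|^2\le2(|T|-|S_0|)\Var h(\eps)\log p+\eta\log n$ for all $T\supset S_0$ with $|T|\le2K$;
\item[(b)] $|\sum_iv_i^2h(\eps_i)-Eh(\eps)|\le\eta$ for all unit vectors $\bm v\in\V$.
\end{enumerate}
If $Eh(\eps)=0$, then (a) also holds for spans of uncentered columns.
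\end{lemma}

\begin{proof}
For (a), we may assume that $Eh(\eps)=0$ and $\sigma_h^2=\Var h(\eps)>0$. For a unit $\bm v\in V_T$ and $0<x=O(\sqrt{\log n})$, Bernstein's inequality and~(\ref{eq:design}) give
\[
P\{\langle\bm v,h(\beps)\rangle>x\}\le\exp\{-x^2/(2\sigma_h^2+o(1))\}.
\]
The unit sphere of $V_T$ has a $\theta$-net with at most $(3/\theta)^{2K}$ points, and the maximum of $\langle\bm v,h(\beps)\rangle$ over this net is at least $(1-\theta)\|\bm P_Th(\beps)\|$. Put $d=|T|-|S_0|$ and $x^2=(1-\theta)^2(2d\sigma_h^2\log p+\eta\log n)$. For a small fixed $\theta$, the probability that $T$ violates (a) is at most $Cp^{-d}n^{-c}$. There are at most $p^d$ such sets $T$.

For (b), Hoeffding's inequality bounds the probability of a deviation $\eta/2$ at a given $\bm v$ by $2\exp(-cn/\log n)$. Take a union bound over $1/4$-nets of the unit spheres. The norm of a quadratic form is at most twice its largest absolute value on such a net.
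\end{proof}

The next lemma has no sharp constant, but it needs no moments and allows $h$ to depend on the data.

\begin{lemma}
\label{lem:mono}
There is a constant $C_0$ such that whp, for all $\bm t\in\V$ and all nondecreasing $h$,
\[
|\langle\bm t,h(\beps)\rangle|\le C_0\sqrt{\log n}\,\|\bm t\|\,\|h\|_n .
\]
\end{lemma}

\begin{proof}
Let the permutation $\pi$ sort the errors in increasing order, with ties broken at random. It is uniformly distributed. For a unit $\bm v\in\V$, put $\xi_k=\sqrt n\,v_{\pi(k)}$. Then $\langle\bm v,h(\beps)\rangle=\langle\bm\xi,\bm z\rangle$, where $z_k=h(\eps_{\pi(k)})/\sqrt n$ is nondecreasing in $k$ and $\|\bm z\|=\|h\|_n$.

Each $\xi_k$ has mean zero and is sub-Gaussian by~(\ref{eq:design}). The coordinates of a uniformly permuted vector are negatively associated \cite{jp}. So if all $z_k$ have the same sign,
\[
Ee^{\langle\bm\xi,\bm z\rangle}\le\prod_kEe^{z_k\xi_k}\le e^{C\|\bm z\|^2}.
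\]
Splitting $\bm z$ by sign and using the Cauchy--Schwarz inequality gives $Ee^{\langle\bm\xi,\bm z\rangle}\le e^{2C\|\bm z\|^2}$ for all $\bm z\in\mathbb R^n$.

For such a vector $\bm\xi$, Talagrand's majorizing measure theorem, in the form of \cite[Theorem~4.1]{lmpv}, states the following. If $\mathcal Z$ is a subset of the unit ball containing $\bm 0$ and $\bm Z\sim N(\bm 0,\bm I)$, then with probability at least $1-2e^{-x^2}$,
\[
\sup_{\bm z\in\mathcal Z}|\langle\bm\xi,\bm z\rangle|\le C\Big(E\sup_{\bm z\in\mathcal Z}\langle\bm Z,\bm z\rangle+x\Big).
\]
Let $\mathcal Z$ consist of the nondecreasing vectors in the unit ball. Then $E(\sup_{\mathcal Z}\langle\bm Z,\bm z\rangle)^2=\sum_{k\le n}1/k$, the statistical dimension of the monotone cone \cite{almt}. Take $x$ to be a large multiple of $\sqrt{\log n}$, and apply a union bound over $1/2$-nets of the unit spheres of the $V_T$. The left side is a seminorm in $\bm v$, so passing from the nets to the spheres costs a factor of two.
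\end{proof}

For $\Lambda>0$, define
\[
L(g,\bm t)=\sum_i\rho_g(\eps_i-t_i),\qquad L_0=\inf_{g\in\G}L(g,\bm 0),\qquad
\N=\{(g,\bm t)\in\G\times\V:\ L(g,\bm t)\le L_0+\Lambda\log n\}.
\]

\begin{lemma}
\label{lem:local}
There are a box $\B\supset\G^*$ and a constant $C_1$ with the following properties.
\begin{enumerate}
\item[(a)] Whp, every $(g,\bm t)\in\N$ has $g\in\B$, $\|\psi_g\|_n\le C_1$ and $\|\bm t\|^2\le C_1\log n$.
\item[(b)] If $U\supset\G^*$ is open in $\B$, then whp every $(g,\bm t)\in\N$ has $g\in U$.
\item[(c)] For each $\eta>0$ there is an $r$ such that whp every $(g,\bm t)\in\N$ has $\|\psi_g-\psi_g^r\|_n\le\eta$.
\item[(d)] Uniformly over $g\in\B$ and $\bm t\in\V$ with $\|\bm t\|\le\log n$,
\begin{equation}
L(g,\bm t)=L(g,\bm 0)-\langle\bm t,\psi_g(\beps)\rangle+\tfrac12\{J(g)+o_p(1)\}\|\bm t\|^2 .
\label{eq:expand}
\end{equation}
\end{enumerate}
\end{lemma}

\begin{proof}
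Let $R^*=\min R$. By the law of large numbers, $L_0/n\le R^*+o_p(1)$.

\emph{Step 1: confinement to a box.} For $\bm t\in\V$ and $m\in\mathbb R$, put $\tau=\|\bm t\|/\sqrt n$ and $Q=n^{-1}\sum_i|\eps_i-t_i-m|$. Choose $u_0$ with $0<F(u_0)<1$, and let $h=1_{(u_0,\infty)}-\En1_{(u_0,\infty)}$. Then $|h|\le1$, $\En h=0$, and $n^{-1}\sum_i\eps_ih(\eps_i)\to\Cov(\eps,1\{\eps>u_0\})>0$. By Lemma~\ref{lem:mono}, whp for all $\bm t$ and $m$,
\[
Q\ge\frac1n\sum_i(\eps_i-t_i-m)h(\eps_i)\ge c-C_0\tau\sqrt{\frac{\log n}n}.
\]
Since $\bm t$ is centered, $n^{-1}\|\bm t+m\bm 1\|_1\ge\max(|m|,c\tau-|m|)$ by~(\ref{eq:design}). Hence also $Q\ge c(\tau+|m|)-C$ whp. A convex combination of the two bounds, with small weight on the second, gives $Q\ge c(1+\tau+|m|)$. By~(\ref{eq:coercive}),
\[
L(g,\bm t)/n\ge\log\sigma+c(1+\tau+|m|)/\sigma-C .
\]
So whp $L_0$ is finite, and throughout $\N$ we have $\tau\le C$ and $g\in\B$ for a fixed box $\B\supset\G^*$.

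\emph{Step 2: parts (b) and (c).} With $B$ as in~(\ref{eq:box}), put $\ell_g=\rho_g+B\ge0$ and $\ell^*=R^*+B$. Convexity gives $L(g,\bm t)\ge L(g,\bm 0)-\langle\bm t,\psi_g(\beps)\rangle$. By Lemma~\ref{lem:mono} and~(\ref{eq:box}), it follows that on $\N$
\[
L(g,\bm t)/n+B\ge\En\ell_g-C\sqrt{\log n/n}\,(\En\ell_g)^{1/2}.
\]
Therefore, uniformly on $\N$,
\begin{equation}
\En\ell_g\le\ell^*+o_p(1),
\label{eq:risk}
\end{equation}
and in particular $\|\psi_g\|_n\le C$ whp.

For fixed $r$, the functions $\ell_g1_{[-r,r]}$, $g\in\B$, are totally bounded in the supremum norm. Their empirical means thus converge, uniformly in $g$, to their expectations $e_r(g)$. The $e_r$ are continuous and increase to $R+B$ as $r\to\infty$. So the compact sets
\[
\{g\in\B\setminus U:\ e_r(g)\le\ell^*\}\qquad\text{and}\qquad\{g\in\B:\ e_r(g)\le\ell^*-\eta^2/(4B)\}
\]
decrease to the empty set, and each is empty for large $r$. Emptiness of the first gives $\inf_{\B\setminus U}e_r>\ell^*$, which with~(\ref{eq:risk}) proves (b). Emptiness of the second and~(\ref{eq:risk}) give $\En(\ell_g1_{\{|u|>r\}})\le\eta^2/(2B)$ whp. For $r\ge B$ we have $(\psi_g-\psi_g^r)^2\le\psi_g^21_{\{|u|>r\}}\le2B\ell_g1_{\{|u|>r\}}$, which proves (c).

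\emph{Step 3: part (d).} The Taylor remainder is $\frac12\sum_it_i^2\psi_g'(\eps_i-\theta_it_i)$ with $\theta_i\in[0,1]$, and $\|\bm t\|_\infty\to0$ uniformly by~(\ref{eq:design}). The $\psi_g'$, $g\in\B$, are equicontinuous on compact intervals. Hence for fixed $r$,
\[
\big|\psi_g'(\eps_i-\theta_it_i)-\psi_g'(\eps_i)1\{|\eps_i|\le r\}\big|\le o(1)+B\,1\{|\eps_i|>r\}.
\]
Apply Lemma~\ref{lem:fixed}(b) to $1_{\{|u|>r\}}$ and to a finite supremum-norm net of $\{\psi_g'1_{[-r,r]}:g\in\B\}$. The remainder then differs from $\frac12J(g)\|\bm t\|^2$ by at most $\{BP(|\eps|>r)+o_p(1)\}\|\bm t\|^2$. Now let $r\to\infty$.

\emph{Step 4: the bound on $\bm t$.} Suppose that $(g,\bm t)\in\N$ and $\|\bm t\|^2>C_1\log n$. Let $\bm t'$ be the point on the segment $[\bm 0,\bm t]$ with $\|\bm t'\|^2=C_1\log n$. By~(\ref{eq:expand}), Lemma~\ref{lem:mono} and $\|\psi_g\|_n\le C$,
\[
L(g,\bm t')-L(g,\bm 0)\ge(cC_1-C\sqrt{C_1})\log n>\Lambda\log n
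\]
if $C_1$ is large. By convexity the same inequality holds at $\bm t$. As $L(g,\bm 0)\ge L_0$, this contradicts $(g,\bm t)\in\N$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:laplace}}
\begin{proof}
In this proof $V_T$, $\bm P_T$ and $\V$ refer to the uncentered columns $\bm x_j$. We use a uniform version of the convexity argument of \cite{pollard}. Put $w_i=\operatorname{sign}(\eps_i)$ and
\[
\Delta(\bm t)=\sum_i(|\eps_i-t_i|-|\eps_i|),\qquad q_i=|\eps_i-t_i|-|\eps_i|+t_iw_i\in[0,2|t_i|].
\]
For $\bm t\in\V$ with $\|\bm t\|\le\log n$, we have $\|\bm t\|_\infty=O(n^{-1/2}\log^{3/2}n)$. Thus
\[
Eq_i=\int_0^{t_i}\{2F(u)-1\}\,du=\{f_0+o(1)\}t_i^2,\qquad\sum_iEq_i^2=O(n^{-1/2}\log^{7/2}n).
\]
By Bernstein's inequality, $P\{|\sum_i(q_i-Eq_i)|>1\}\le2\exp(-n^{1/3})$ for large $n$. Both $\sum_iq_i$ and its mean are $2\sqrt n$-Lipschitz in $\bm t$, and the range of $\bm t$ has an $n^{-1}$-net of polynomial size. So, uniformly in this range,
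\begin{equation}
\Delta(\bm t)=-\langle\bm t,\bm w\rangle+\{f_0+o(1)\}\|\bm t\|^2+O_p(1).
\label{eq:lad}
\end{equation}
By Lemma~\ref{lem:fixed}(a), whp $\|\bm P_T\bm w\|^2\le C\log n$ for all $T\supset S_0$ with $|T|\le2K$. As in Step~4 above, for each $\Lambda$ there is then a $C_1$ such that whp, for all these $T$,
\begin{equation}
\Delta(\bm t)>\Lambda\log n\quad\text{whenever }\bm t\in V_T\text{ and }\|\bm t\|^2>C_1\log n .
\label{eq:ladfar}
\end{equation}
Put $\Gamma(S)=n\log(\mathrm{SAE}_S/\sum_i|\eps_i|)$, and note that $\sum_i|\eps_i|=n\{E|\eps|+o_p(1)\}$. Up to a term not depending on $S$, the criterion equals $\Gamma(S)+|S|\lambda_n$. Clearly $\Gamma(S_0)\le0$.

\smallskip\noindent\textbf{Case 1: $S_0\not\subset S$.}
The residuals are $\beps-\bm t$ with $\bm t\in V_{S\cup S_0}$ and $\|\bm t\|^2\ge\delta(S)$. By Condition~\ref{con:id} and~(\ref{eq:ladfar}), $\Gamma(S)/\log n\to\infty$ in probability, uniformly in $S$. So whp all these sets score worse than $S_0$.

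\smallskip\noindent\textbf{Case 2: $S_0\subset S$.}
By~(\ref{eq:lad}) and~(\ref{eq:ladfar}), $\min_{V_S}\Delta=-\|\bm P_S\bm w\|^2/(4f_0)+o_p(\log n)$. Hence, uniformly in $S$,
\[
\Gamma(S)=-\tfrac\kappa2\|\bm P_S\bm w\|^2+o_p(\log n).
\]
With $d=|S|-|S_0|$, Lemma~\ref{lem:fixed}(a) gives
\[
\MDL_{\rm robust}(S)-\MDL_{\rm robust}(S_0)\ge d\{\tfrac12-(\kappa-1)\gamma\}\log n-o_p(\log n).
\]
This proves the first assertion.

For the Gaussian design, $\|\bm P_{S_0}\bm w\|^2=O_p(1)$ and $\|\bm P_{S_0\cup\{j\}}\bm w\|^2\ge\langle\bm x_j,\bm w\rangle^2/\|\bm x_j\|^2$. Given $\bm w$, the inner products are i.i.d.\ $N(0,n)$, and $\|\bm x_j\|^2=n\{1+o_p(1)\}$ uniformly in $j$. The largest of these ratios is therefore $\{2+o_p(1)\}\log p$. Adding the corresponding predictor changes the criterion by at most $\{\frac12-(\kappa-1)\gamma+o_p(1)\}\log n$, which proves the second assertion.
\end{proof}

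\subsection{Proof of Theorem~\ref{thm:general}}
\begin{proof}
Since $\G$ is closed under translation, $L(S)$ is the infimum of $L(g,\bm t)$ over $g\in\G$ and vectors $\bm t=\tilde{\bm X}_S\bm b-\tilde{\bm X}\bm\beta$. These lie in $V_{S\cup S_0}$ and satisfy $\|\bm t\|^2\ge\delta(S)$. If $S\supset S_0$, they range over all of $V_S$. In particular $L(S_0)\le L_0$. We apply Lemma~\ref{lem:local} with $\Lambda=K(\gamma+1)$.

\smallskip\noindent\textbf{Case 1: $S_0\not\subset S$.}
By Condition~\ref{con:id} and Lemma~\ref{lem:local}(a), whp $L(S)\ge L_0+\Lambda\log n$ for all these $S$. Since $\Lambda\log n>K\lambda_n$ for large $n$, they all score worse than $S_0$.

\smallskip\noindent\textbf{Case 2: $S_0\subset S$.}
Put $d=|S|-|S_0|\ge0$. We claim that, for any $\gamma$ and uniformly in $S$,
\begin{equation}
L_0-L(S)\le\overline\kappa(F)\,d\log p+o_p(\log n).
\label{eq:gain}
\end{equation}
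Only pairs in $\N$ need to be considered. Fix a small $\eta>0$ and take $r$ from Lemma~\ref{lem:local}(c). Cover $\G^*$ by finitely many of the relatively open sets
\[
U(g^*)=\Big\{g\in\B:\ \int_{-r}^r|\psi_g'-\psi_{g^*}'|<\eta,\ \ J(g)>(1-\eta)J(g^*)\Big\},\qquad g^*\in\G^*.
\]
By Lemma~\ref{lem:local}(b), whp every $(g,\bm t)\in\N$ has $g$ in one of the chosen sets, say $U(g^*)$. Integrating the positive and negative parts of $(\psi_g'-\psi_{g^*}')1_{[-r,r]}$ gives
\[
\psi_g=\psi_{g^*}^r+(\psi_g-\psi_g^r)+h_1-h_2+\text{constant},
\]
where $h_1$ and $h_2$ are nondecreasing with values in $[0,\eta]$. The function $\psi_g-\psi_g^r$ is also nondecreasing, and $\bm P_S$ annihilates constants. Lemma~\ref{lem:mono} therefore yields
\[
\|\bm P_S\psi_g(\beps)\|\le\|\bm P_S\psi_{g^*}^r(\beps)\|+3C_0\eta\sqrt{\log n}.
\]
Apply Lemma~\ref{lem:fixed}(a) to the finitely many bounded functions $\psi_{g^*}^r$, whose variances are at most $\overline\kappa(F)J(g^*)$. Then minimize the quadratic in~(\ref{eq:expand}) over $\bm t\in V_S$. Whp, for all $(g,\bm t)\in\N$ with $\bm t\in V_S$,
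\[
L_0-L(g,\bm t)\le L(g,\bm 0)-L(g,\bm t)\le
\frac{\Big(\sqrt{2d\,\overline\kappa(F)J(g^*)\log p+\eta\log n}+3C_0\eta\sqrt{\log n}\Big)^2}{2(1-2\eta)J(g^*)}.
\]
As $J$ is bounded away from zero on $\B$ and $\eta$ is arbitrary, (\ref{eq:gain}) follows. Hence
\[
\MDL_\G(S)-\MDL_\G(S_0)\ge d\{\tfrac12-(\overline\kappa(F)-1)\gamma\}\log n-o_p(\log n),
\]
which proves the first assertion.

\smallskip\noindent\textbf{Overfitting.}
Choose $\kappa'<\underline\kappa(F)$ with $(\kappa'-1)\gamma>1/2$. Choose $\hat g$, depending on $\beps$ only, with $L(\hat g,\bm 0)\le L_0+1$. Then $(\hat g,\bm 0)\in\N$ for large $n$. The relatively open sets
\[
U_r=\{g\in\B:\ \Var\psi_g^r(\eps)>\kappa'J(g)\}
\]
increase with $r$ and cover $\G^*$. So one of them contains $\G^*$, and whp it contains $\hat g$. Let $\hat v$ be the empirical variance of the $\psi_{\hat g}(\eps_i)$. It is at least the empirical variance of the $\psi^r_{\hat g}(\eps_i)$. The class $\{\psi_g^r:g\in\B\}$ is totally bounded in the supremum norm, so $\hat v\ge\kappa'J(\hat g)-o_p(1)$. Also $\hat v\le C_1^2$ whp.

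Given $\beps$, the variables $\zeta_j=\langle\tilde{\bm x}_j,\psi_{\hat g}(\beps)\rangle$, $j\notin S_0$, are i.i.d.\ $N(0,n\hat v)$. Take the $j$ with the largest $|\zeta_j|$, so that $\zeta_j^2=\{2+o_p(1)\}n\hat v\log p$. Put $\bm t=\zeta_j\tilde{\bm x}_j/\{nJ(\hat g)\}$. Since $\|\tilde{\bm x}_j\|^2=n\{1+o_p(1)\}$ uniformly in $j$, we have $\|\bm t\|=O_p(\sqrt{\log n})$, and~(\ref{eq:expand}) gives
\[
L(S_0\cup\{j\})\le L(\hat g,\bm t)\le L_0-\kappa'\log p+o_p(\log n).
\]
By~(\ref{eq:gain}) with $d=0$, we have $L(S_0)\ge L_0-o_p(\log n)$. Adding predictor $j$ thus changes the criterion by at most $\{\frac12-(\kappa'-1)\gamma+o_p(1)\}\log n$, which is negative whp.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:char}}
\begin{proof}
Assume (i). Let $F$ be admissible, let $g\in\G^*$, and let $B=\sup\psi_g'$. Define
\[
q_s(u)=\frac1s\log\frac{(g*\phi_s)(u)}{g(u)}=\frac1s\log E\exp\{\rho_g(u)-\rho_g(u+\sqrt sZ)\},\qquad Z\sim N(0,1).
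\]
By Jensen's inequality and $E\rho_g(u+\sqrt sZ)\le\rho_g(u)+Bs/2$, we have $q_s\ge-B/2$. Since $g*\phi_s\in\G$ and $g$ minimizes $R$, we have $Eq_s(\eps)\le0$. As $g$ is bounded and $C^2$,
\[
q_s\to\frac{g''}{2g}=\frac{\psi_g^2-\psi_g'}2\quad\text{pointwise as }s\downarrow0 .
\]
Fatou's lemma gives $E\psi_g^2(\eps)\le J(g)$, which proves (ii). Theorem~\ref{thm:general} shows that (ii) implies (iii).

For the converse, fix $g\in\G$. Let $F_s$ be the law of $Y_s=Y_0+\sqrt sZ$, where $Y_0$ has density $g$ and is independent of $Z$. Its density is $f_s=g*\phi_s$, and it is admissible because it has finite variance. We show that
\begin{equation}
\underline\kappa(F_s)\le1\text{ for all }s>0\quad\Longrightarrow\quad f_s\in\G\text{ for all }s>0 .
\label{eq:flow}
\end{equation}
For $\tilde g\in\G$ put $R_s(\tilde g)=E\rho_{\tilde g}(Y_s)$, and let $H(s)=-\int f_s\log f_s$. Then
\[
D(s)=\min_{\tilde g\in\G}R_s(\tilde g)-H(s)=\min_{\tilde g\in\G}\int f_s\log\frac{f_s}{\tilde g}\ge0
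\]
is the divergence from $f_s$ to the code. Gaussian integration by parts and de Bruijn's identity \cite[Section~17.7]{ct} give, for $s>0$,
\begin{equation}
\frac{d}{ds}R_s(\tilde g)=\frac12E\psi_{\tilde g}'(Y_s),\qquad
H'(s)=\frac12I(s),\qquad\text{where }I(s)=\int\frac{(f_s')^2}{f_s}<\infty .
\label{eq:debruijn}
\end{equation}

We first check continuity. For $s\le s_1$, any minimizer $\tilde g$ of $R_s$ satisfies $R_0(\tilde g)\le R_s(\tilde g)\le R_{s_1}(g)$. By Lemma~\ref{lem:box}, all these minimizers lie in one box, on which the first derivative in~(\ref{eq:debruijn}) is bounded. So $\min R_s$ is Lipschitz on $[0,s_1]$, and $D$ is continuous on $(0,\infty)$. Since $H(s)\ge H(0)=R_0(g)$, we also have $D(s)\le R_s(g)-R_0(g)\to0$ as $s\downarrow0$.

Now fix $s>0$. By the hypothesis of~(\ref{eq:flow}), some minimizer $g_s$ of $R_s$ has $\Var\psi(Y_s)\le J$, where $\psi=\psi_{g_s}$ and $J=E\psi'(Y_s)$. The function $\psi$ grows at most linearly, and the log-concave density $f_s$ decays exponentially. Integration by parts and the Cauchy--Schwarz inequality therefore give
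\[
J=-\int\{\psi-E\psi(Y_s)\}f_s'\le\sqrt{\Var\psi(Y_s)\,I(s)}\le\sqrt{J\,I(s)} .
\]
Thus $J\le I(s)$. Using $g_s$ as a competitor at later times, we obtain from~(\ref{eq:debruijn}) that
\[
\limsup_{s'\downarrow s}\frac{D(s')-D(s)}{s'-s}\le\frac{J-I(s)}2\le0 .
\]
A continuous function whose upper right derivative is nowhere positive is nonincreasing. Since $D\ge0$ and $D(0+)=0$, we conclude that $D\equiv0$. Hence $f_s=g_s\in\G$, which proves~(\ref{eq:flow}).

If (i) fails, then~(\ref{eq:flow}) provides $g$ and $s$ with $\underline\kappa(F_s)>1$. By Theorem~\ref{thm:general}, the criterion overfits on the Gaussian design for every $\gamma>1/\{2(\underline\kappa(F_s)-1)\}$. By Fubini's theorem it then overfits along some sequence of fixed designs satisfying Conditions~\ref{con:id} and~\ref{con:design}. So (iii) fails.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:eff}}
\begin{proof}
Write $\psi=\psi_{g^*}$, $J=J(g^*)$, $\kappa=\kappa(g^*)$ and $\bm\zeta=\bm P_S\psi(\beps)$. For a unit $\bm v\in V_S$, let $G(u)=\sum_iv_i1\{\eps_i>u\}$. Because $\bm v$ is centered,
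\[
\langle\bm v,\psi_g(\beps)\rangle=\int\psi_g'(u)G(u)\,du,\qquad E|G(u)|\le\sqrt{F(u)\{1-F(u)\}} .
\]
The last function is integrable since $q>2$. For a neighborhood $U$ of $g^*$ in $\B$,
\[
E\sup_{g\in U}|\langle\bm v,\psi_g(\beps)-\psi(\beps)\rangle|\le\int\sup_{g\in U}|\psi_g'-\psi'|\sqrt{F(1-F)}\,du .
\]
The right side does not depend on $n$, and it tends to zero as $U$ shrinks, by dominated convergence. Apply this to an orthonormal basis of $V_S$ and use Lemma~\ref{lem:local}. Uniformly over all $g$ that occur in $\N$ and all $\bm t\in V_S$ with $\|\bm t\|\le\log n$,
\[
L(g,\bm t)-L(g,\bm 0)=-\langle\bm t,\bm\zeta\rangle+\tfrac12J\|\bm t\|^2+o_p(1)(\|\bm t\|+\|\bm t\|^2).
\]
By Lemma~\ref{lem:local}(a), whp the infima defining $L_0$ and $L(S)$ are attained, at pairs in this range. The leading terms above do not involve $g$, and $\|\bm\zeta\|=O_p(1)$. It follows that
\[
\|\tilde{\bm X}_S(\hat{\bm\beta}_S-\bm\beta_S)-\bm\zeta/J\|=o_p(1),\qquad L(S)=L_0-\frac{\|\bm\zeta\|^2}{2J}+o_p(1),
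\]
and likewise for $S_0$. By~(\ref{eq:design}) and the Lindeberg theorem, the coordinates of $\bm\zeta$ in any nonrandom orthonormal basis of $V_S$ converge to $N(\bm 0,\Var\psi(\eps)\,\bm I)$. This gives both limit laws.

Theorem~\ref{thm:char} gives $\kappa\le1$. Differentiating $R$ in location and scale at $g^*$ gives $E\psi(\eps)=0$ and $E\{\eps\psi(\eps)\}=1$. By the Cauchy--Schwarz inequality, $\Var\eps\cdot\Var\psi(\eps)\ge1$, with equality only if $\psi$ is affine on the support of $F$. Hence
\[
\nu=\frac{\kappa^2}{\Var\psi(\eps)}\le\kappa^2\Var\eps\le\Var\eps .
\]

Finally, suppose that $g^*=g*\phi_s$ with $g\in\G$ and $s>0$. Let $\psi_{s'}$ be the score of $g*\phi_{s'}\in\G$. By the heat equation, the derivative of $-\log(g*\phi_{s'})$ in $s'$ is $(\psi_{s'}'-\psi_{s'}^2)/2$. Since $0<\psi_{s'}'\le1/s'$ and $\psi_{s'}(0)$ is continuous in $s'$, this derivative is bounded by $C(1+u^2)$ for $s'$ near $s$. So $R(g*\phi_{s'})$ may be differentiated under the expectation. It has an interior minimum at $s'=s$, which gives $E\psi^2(\eps)=J$ and hence $\kappa=1$.
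\end{proof}

\end{document}
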